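\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supnorm}[1]{\left\lVert #1\right\rVert_\infty}
\newcommand{\Top}{\mathcal{T}^{n}_{\tau}}
\newcommand{\Qfix}{Q^{n}_{\tau}}
\newcommand{\Qtd}{Q^{n}_{1/2}}
\newcommand{\hQfix}{\widehat Q^{n}_{\tau}}
\newcommand{\hQtd}{\widehat Q^{n}_{1/2}}
\newcommand{\hQopt}{\widehat Q^{*}}
\newcommand{\Hop}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}

\title{The Exact Worst-Case Error of Upper-Expectile\\ Multi-Step Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
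\maketitle

\begin{abstract}
Expectile $n$-step Q-learning (ENQ) offsets the pessimism of logged multi-step returns with an upper expectile, which also rewards lucky transitions. Ghanem and Ghogho bound its fixed-point error by a drift term plus a noise term that grows as the cube of the effective horizon. We determine the worst-case error exactly, under the same assumptions, for every discount $\gamma$, backup horizon $n$ and level $\tau\in(\frac12,1)$. It is the maximum of a drift term and a noise term, and the latter is given by a one-dimensional fixed-point equation. As $\gamma^n\to1$, uniformly in $\theta=2\tau-1$, the noise term is a fraction
\[
\big(1+O(1-\gamma^n)\big)\,\theta\big/\sqrt{\theta^2+8(1-\gamma^n)}
\]
of the value range. We also find the largest overestimate at each true value, which follows an explicit power law up to a factor $1+O(1-\gamma^n)$. With $N$ states, the worst-case fraction at greedy actions is at most $\tanh(\frac N4\log\frac{\tau}{1-\tau})$ and converges to this value as $\gamma\to1$.
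\end{abstract}

\section{Introduction}

Multi-step targets let an off-policy critic carry reward information over many transitions in one update. They also charge the first action for the mistakes that the behavior policy makes afterwards. Expectile $n$-step Q-learning (ENQ), introduced by \citet{ghanem2026}, reduces this pessimism by regressing on the $\tau$-expectile of the target, with $\tau>\frac12$. An expectile cannot tell a good logged action from a lucky transition, so under stochastic dynamics the ENQ fixed point $\Qfix$ may exceed the optimal action-value function $Q^*$.

The existing guarantee is Theorem~3(c) of \citet{ghanem2026}. For rewards bounded by $R_{\max}$, and with its constants written out, it reads
\begin{equation}
\label{eq:old}
\supnorm{\Qfix-Q^*}\le\frac{\overline\mu}{1-\gamma^n}+\frac{4\kappa_\tau R_{\max}}{(1-\gamma)^2(1-\gamma^n)},
\qquad \kappa_\tau=\frac{2\tau-1}{2(1-\tau)},
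\end{equation}
where $\overline\mu$ is the largest expected behavioral drift over one segment. At their setting $\gamma=0.99$, $n=4$, $\tau=0.8$, the second term is about $1.5\times10^6R_{\max}$, although no error can exceed $200R_{\max}$. The bound therefore leaves open whether the optimism of ENQ is negligible or severe.

This paper answers the question: \emph{what is the smallest valid right-hand side in \eqref{eq:old}?} The difficulty is that the biases of successive backups cannot all be extremal. A transition that is noisy enough to maximize one bias moves the value to the edge of its range, and then leaves no room for further noise. We account for this by tracking the true value and the ENQ value jointly. The set of attainable pairs has a support function that solves a scalar Bellman equation, and a symmetry of the expectile lets us enclose the solution between two nearly equal explicit functions.

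The results are the following.
\begin{itemize}
\item \textbf{Exact worst-case error.} Theorem~\ref{thm:main} gives the optimal replacement for \eqref{eq:old}. A closed form matches it within a factor $\min\{\gamma^{-n},\sqrt{1+\gamma^n}\}$, which is below $4/3$ and tends to $1$ at long horizons. In the setting above, the optimal noise term lies between $155R_{\max}$ and $163R_{\max}$.
\item \textbf{Dependence on the value and on the state space.} Theorem~\ref{thm:profile} describes the largest overestimate at each true value and gives the exact exponent with which small values are inflated. Theorem~\ref{thm:states} gives a sharp bound for $N$ states that involves neither $\gamma$ nor $n$, and the joint order in all four parameters.
\item \textbf{Consequences.} We obtain nearly matching conditions for drift to cancel optimism at the fixed point, and the worst-case loss of the greedy policy under expert data. That loss can be much larger for $n\ge2$ than for $n=1$.
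\end{itemize}

\section{Related Work}

\textbf{Multi-step off-policy learning.} The closest work is \citet{ghanem2026}. Their noise constants come from the analysis of Long-Horizon Q-learning \citep{abraham2026}, and they give no worst-case lower bound. \citet{xu2026} control multi-step bias differently, by cutting the backup at logged actions that the critic rates poorly. We leave the ENQ operator unchanged and determine its error.

\textbf{Asymmetric value learning.} Implicit Q-Learning \citep{kostrikov2022} takes an expectile over actions only, in order to avoid optimism about transitions. \citet{panahi2026} prove that an $n$-step expectile Sarsa operator is a contraction, and point out that it can chase environment noise. \citet{clavier2024} interpret lower-expectile backups as robust MDPs. We use the same change-of-measure view, which rests on the dual representation in \citet{bellini2014}.

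\textbf{Bounded-range composition.} The changes of measure allowed by an expectile are those called \emph{bounded-range} in differential privacy \citep{durfee2019}. \citet{dong2020} reduce their adaptive composition to two-point likelihood ratios. They derive an exact recursion for a fixed number of rounds, which they describe as intractable to evaluate, and give upper bounds based on moment generating functions; see also \citet{cesar2021}. Our equation \eqref{eq:H} is a discounted counterpart of that recursion, and the two-point reduction is theirs. We show that this equation governs ENQ exactly, and we solve it from both sides up to a factor $\gamma^{\pm n}$. Proving such bounds with an explicit supersolution follows the method of \citet{burkholder1984}.

\textbf{Perturbation of Markov chains.} \citet{lobel2024} prove a tight simulation lemma for perturbations in total variation. Applied to expectile backups, it loses a square root of the horizon. Savings of that order from variance arguments are familiar \citep{azar2013}, and our concern is the optimal bound itself. The upper bound for $N$ states uses the forest formula of \citet{freidlin1998}, in the spirit of the entrywise perturbation theory of \citet{ocinneide1993}.

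\section{Preliminaries}

An \emph{instance} is an MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with $|R|\le R_{\max}$, together with a behavior policy $\pi_\beta$. As in \citet{ghanem2026}, $\max$ over actions denotes a supremum, and the resulting functions are taken to be measurable. All our examples are finite. We fix $\gamma\in(0,1)$, $n\ge1$, $\tau\in(\frac12,1)$ and $R_{\max}>0$, and write
\[
\lambda\triangleq\gamma^n,\qquad
\omega\triangleq\frac{\tau}{1-\tau},\qquad
b\triangleq\frac{\log\omega}{4},\qquad
\eta\triangleq\tanh b,\qquad
\theta\triangleq2\tau-1=\tanh 2b .
\]

\begin{definition}[Expectile \citep{newey1987}]
For bounded $X$, the expectile $e_\tau[X]$ is the unique $e$ with $\omega\,\E(X-e)_+=\E(e-X)_+$. At level $\frac12$ it is the mean.
\end{definition}

Call a random variable $L$ \emph{admissible} if $\E L=1$ and $c\le L\le c\omega$ for some constant $c$. Necessarily $c\in[1/\omega,1]$. Let $L_c$ denote the mean-one variable with values in $\{c,c\omega\}$.

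\begin{lemma}[Known facts \citep{bellini2014,dong2020}]
\label{lem:dual}
(i)~$e_\tau[X]=\max\{\E[LX]:L\text{ admissible}\}$.
(ii)~If $L$ is admissible with constant $c$ and $v$ is convex, then $\E v(L)\le\E v(L_c)$.
(Proof: Appendix~\ref{app:reduction}.)
\end{lemma}

A segment starts at $(s_0,a_0)=(s,a)$ and takes $a_1,\dots,a_{n-1}$ from $\pi_\beta$. The ENQ operator is
\[
(\Top Q)(s,a)\triangleq e_\tau\Big[\sum_{k=0}^{n-1}\gamma^kR(s_k,a_k)+\lambda\max_{a'}Q(s_n,a')\Big].
\]
It is monotone and maps $Q+c$ to $\Top Q+\lambda c$. It is thus a $\lambda$-contraction, and $\Qfix$ denotes its fixed point. With $V^*(s)=\max_aQ^*(s,a)$ and $\Delta^*=V^*-Q^*$, the \emph{drift} is
\[
\mu_n(s,a)\triangleq\sum_{k=1}^{n-1}\gamma^k\,\E\,\Delta^*(s_k,a_k),\qquad
\underline\mu\triangleq\inf_{s,a}\mu_n(s,a),\qquad \overline\mu\triangleq\sup_{s,a}\mu_n(s,a).
\]
Telescoping the Bellman equation gives $\mathcal T^n_{1/2}Q^*=Q^*-\mu_n$ \citep{ghanem2026}. Iterating this relation, and using $e_\tau\ge\E$, we obtain
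\begin{equation}
\label{eq:drift}
Q^*-\frac{\overline\mu}{1-\lambda}\le\Qtd\le Q^*-\frac{\underline\mu}{1-\lambda},
\qquad \Qtd\le\Qfix .
\end{equation}
An \emph{expert instance} is a finite instance in which $\pi_\beta$ takes only optimal actions. There $\mu_n\equiv0$ and $\Qtd=Q^*$. Every finite single-action MDP is an expert instance.

\paragraph{Normalization.} The first reward of a segment is not random, so we remove it. Put $Q_{\max}\triangleq R_{\max}/(1-\gamma)$ and
\[
C\triangleq2\gamma Q_{\max},\qquad
\bar r\triangleq\frac{R+R_{\max}}{2R_{\max}},\qquad
\widehat Q\triangleq\frac{Q-R+\gamma Q_{\max}}{C}.
\]
Here $C$ is the range of the discounted return after the first step. The fixed-point equation becomes
\begin{equation}
\label{eq:norm}
\hQfix(s,a)=e_\tau\Big[\max_{a'}\big\{(1-\lambda)U(a')+\lambda\hQfix(s_n,a')\big\}\Big],
\end{equation}
where $U(a')\triangleq\frac{1-\gamma}{1-\lambda}\sum_{k=1}^n\gamma^{k-1}\bar r(s_k,a_k)\in[0,1]$, with $a_n=a'$. The same equation holds at level $\frac12$. The functions $\hQfix$, $\hQtd$ and $\hQopt$ take values in $[0,1]$, and $\Qfix-Q^*=C(\hQfix-\hQopt)$.

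\section{A Scalar Equation for Expectile $n$-step Q-learning}

Let $f(m)\triangleq(m-1)_+$. For functions $w$ on $(0,\infty)$, define
\begin{equation}
\label{eq:H}
(\Hop w)(m)\triangleq\sup_{c\in[1/\omega,1]}\E\big[(1-\lambda)f(mL_c)+\lambda w(mL_c)\big].
\end{equation}
This operator is monotone, and $0\le\Hop f-f\le1$. It is a $\lambda$-contraction in the sup distance on $\{w:w-f\text{ bounded}\}$. Let $u$ be its fixed point in that space, and set
\[
D\triangleq u(1).
\]
Both $u$ and $D$ depend only on $\lambda$ and $\tau$. The argument $m$ plays the role of the likelihood ratio accumulated over earlier backups.

\begin{lemma}[Exact reduction]
\label{lem:reduction}
For every $m>0$, every instance satisfies $m\hQfix-\hQtd\le u(m)$ at all pairs. Conversely, $u(m)$ is the supremum of $m\hQfix-\hQopt$ over all states of finite single-action MDPs. (Proof: Appendix~\ref{app:reduction}.)
\end{lemma}

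To estimate $u$, let $K(t)\triangleq\max_c\E L_c^t$. For $t>1$ this is the generalized Kantorovich constant \citep{furuta2005},
\begin{equation}
\label{eq:K}
K(t)=\frac{h_t^{\,t}\,(t-1)^{t-1}}{t^t\,(h_t-1)^{t-1}},\qquad h_t\triangleq\frac{\omega^t-1}{\omega-1}.
\end{equation}
Let $p>1$ be the unique solution of $K(p)=1/\lambda$, and put $q\triangleq2p-1$ and $\phi(m)\triangleq\min\{m^p,m^{1-p}\}$.

\begin{lemma}[Two-sided solution]
\label{lem:solution}
For all $m>0$,
\[
\lambda\,\frac{\phi(m)}{q}\;\le\;u(m)-f(m)\;\le\;\frac1\lambda\,\frac{\phi(m)}{q}.
\]
(Proof: Appendix~\ref{app:solution}.)
\end{lemma}

\section{Theoretical Analysis}

Our main result is the optimal form of \eqref{eq:old}. The results of this section are proved in Appendices~\ref{app:main}--\ref{app:cor}.

\begin{theorem}[Worst-case fixed-point error]
\label{thm:main}
\textbf{(a)}~In every instance and at every pair,
\[
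-\min\Big\{C,\frac{\overline\mu}{1-\lambda}\Big\}\;\le\;\Qfix-Q^*\;\le\;CD-\frac{\underline\mu}{1-\lambda}.
\]
\textbf{(b)}~For $n\ge2$ and every $\mu\ge0$,
\[
\sup_{\text{instances with }\overline\mu\le\mu}\supnorm{\Qfix-Q^*}
=\max\Big\{CD,\ \min\Big\{C,\frac{\mu}{1-\lambda}\Big\}\Big\}.
\]
For $n=1$ the supremum is $CD$.

\noindent\textbf{(c)}~The constant $D$ satisfies
\[
D_0\le D\le\min\big\{\lambda^{-1},\sqrt{1+\lambda}\,\big\}\,D_0,
\qquad D_0\triangleq\frac{\eta}{\sqrt{1-\lambda^2(1-\eta^2)}}.
\]
\end{theorem}

Since $\eta\le\kappa_\tau/2$, part~(c) gives $CD\le\kappa_\tau Q_{\max}/\sqrt{1-\lambda}$. The noise term of \eqref{eq:old} is therefore too large by a factor of at least $4(1-\gamma)^{-1}(1-\gamma^n)^{-1/2}$, for all parameter values. The identity $D_0^{-2}=1+(1-\lambda^2)(4\theta^{-2}-3-\eta^2)$ also shows that, as $\lambda\to1$ and uniformly in $\tau$,
\[
D=\big(1+O(1-\lambda)\big)\frac{\theta}{\sqrt{\theta^2+8(1-\lambda)}}.
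\]
Optimism is thus a small fraction of the range in all instances precisely when $2\tau-1$ is small compared with $\sqrt{1-\gamma^n}$.

\begin{remark}[Why a bound on one backup is not enough]
Inequality \eqref{eq:old} is obtained by dividing a bound on $\Top Q^*-Q^*$ by $1-\lambda$. Consider one random transition into absorbing states with $\bar r=1$ or $\bar r=0$, the first having probability $1/(1+\sqrt\omega)$. Its one-backup bias is $C\eta$. That route therefore cannot improve on $C\eta/(1-\lambda)$, whereas $CD\le C\eta/\sqrt{1-\lambda}$.
\end{remark}

Theorem~3(b) of \citet{ghanem2026} gives a sufficient condition, involving the variance of the target, for one backup not to overestimate. At the fixed point there is a condition that involves no variance and is asymptotically sharp for small drift.

\begin{corollary}[When drift cancels optimism]
\label{cor:safe}
Let $n\ge2$, $0<d<\frac12$ and $\mu=dC(1-\lambda)$. If $D\le d$, then $\Qfix\le Q^*$ in every instance with $\underline\mu\ge\mu$. If $D>d/(1-2d)$, then this inequality fails in some finite instance with $\mu_n\equiv\mu$.
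\end{corollary}

With sparse rewards, many true values lie near the bottom of the range, and a uniform bound says little about them. To describe the dependence on the value, let $x_0\triangleq(p-1)/q$ and
\[
\Psi(x)\triangleq
\begin{cases}
(1-x_0)\,(x/x_0)^{(p-1)/p}, & 0\le x\le x_0,\\[2pt]
1-x_0\big((1-x)/(1-x_0)\big)^{p/(p-1)}, & x_0\le x\le1 .
\end{cases}
\]

\begin{theorem}[Overestimation at a given value]
\label{thm:profile}
For $x\in(0,1)$, let $\Phi(x)$ be the supremum of $\hQfix(s,a)$ over all instances and pairs with $\hQopt(s,a)=x$. Then
\[
\lambda^2\big(\Psi(x)-x\big)\;\le\;\Phi(x)-x\;\le\;\lambda^{-1}\big(\Psi(x)-x\big).
\]
The lower bound holds already for finite single-action MDPs.
\end{theorem}

In particular, $\Phi(x)=\Theta(x^{1-1/p})$ as $x\to0$, for every fixed $\gamma$, $n$ and $\tau$.

The examples behind these lower bounds use many states, and the next result shows that many are needed. In a finite instance, call $(s,a)$ \emph{greedy} if $a$ maximizes $\Qfix(s,\cdot)$. Let $D_N$ be the supremum of $\hQfix-\hQopt$ over greedy pairs of finite instances with at most $N$ states.

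\begin{theorem}[Finitely many states]
\label{thm:states}
\textbf{(a)}~At a greedy pair of a finite instance with $N$ states, with $x=\hQopt(s,a)$,
\[
\hQfix(s,a)\le\frac{\omega^Nx}{\omega^Nx+1-x}.
\]
Consequently $D_N\le\tanh(Nb)$ for all $\gamma$ and $n$.

\noindent\textbf{(b)}~For every $N\ge2$, $n$ and $\tau$, we have $D_N\to\tanh(Nb)$ as $\gamma\to1$.

\noindent\textbf{(c)}~For every $N\ge3$, $\gamma$, $n$ and $\tau$,
\[
\frac{\xi}{20}\le D_N\le\xi,\qquad \xi\triangleq\min\Big\{1,\ \theta N,\ \frac{\theta}{\sqrt{1-\lambda}}\Big\}.
\]
\end{theorem}

Finally, optimism matters when it changes the chosen action. The upper bound for $n\ge2$ below is the usual conversion from value error to policy loss \citep{singh1994}. The lower bound shows that its extra factor $1/(1-\gamma)$ is really incurred when $\lambda$ is close to $1$.

\begin{corollary}[Greedy policy under expert data]
\label{cor:policy}
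Let $\Lambda$ be the supremum of $\supnorm{V^*-V^\pi}$ over expert instances and deterministic policies $\pi$ that are greedy for $\Qfix$. If $n=1$, then $\Lambda=CD$. If $n\ge2$, then with $\Gamma\triangleq\gamma D/(1-\gamma)$,
\[
\frac{\lambda\Gamma}{1+\lambda\Gamma}\;\le\;\frac{\Lambda}{2Q_{\max}}\;\le\;\min\{1,\Gamma\}.
\]
\end{corollary}

\section{Numerical Comparison}

Table~\ref{tab:numbers} evaluates the bounds at the discount and backup horizon that \citet{ghanem2026} use for manipulation tasks. An admissible $L$ changes a law by at most $\eta$ in total variation, so the argument of \citet{lobel2024} would give the noise term $C\eta/(1-\lambda(1-\eta))$. We list it as a second baseline.

\begin{table}[h]
\centering
\caption{\textbf{Noise term} for $\gamma=0.99$, $n=4$ and $R_{\max}=1$, where $C=198$. The last column is $[CD_0,CD_0/\lambda]$, rounded outward.}
\label{tab:numbers}
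\medskip
\begin{tabular}{lccc}
\toprule
$\tau$ & Bound \eqref{eq:old} & Total-variation bound & True worst case $CD$\\
\midrule
$0.51$ & $2.1\times10^4$ & $40$ & $[7.1,\ 7.5]$\\
$0.55$ & $1.1\times10^5$ & $113$ & $[35.1,\ 36.7]$\\
$0.6$ & $2.5\times10^5$ & $147$ & $[67.9,\ 70.8]$\\
$0.8$ & $1.5\times10^6$ & $184$ & $[155.6,\ 162.1]$\\
\bottomrule
\end{tabular}
\end{table}

At $\tau=0.8$, the exponent $1-1/p$ of Theorem~\ref{thm:profile} lies between $0.12$ and $0.14$, by \eqref{eq:Kbounds} below. Corollary~\ref{cor:policy} then gives expert instances in which the greedy policy loses more than $98\%$ of the full range $2Q_{\max}$. These are worst cases over stochastic MDPs, so they do not conflict with the benchmark results reported for ENQ.

\section{Conclusion}

The worst-case fixed-point error of ENQ is the maximum of a capped drift term and the noise term $CD$. The constant $D$ is determined by a scalar equation, and its closed-form approximation is asymptotically exact at long horizons. To keep optimism small in every MDP, one needs $2\tau-1\ll\sqrt{1-\gamma^n}$. At greedy actions of an MDP with $N$ states, $2\tau-1\ll1/N$ is also enough.

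We do not have an elementary formula for $D$ itself at a fixed $\gamma^n$. Like \eqref{eq:old}, our results concern the population operator, and they leave sampling error and function approximation aside.

\appendix
\section*{Technical Appendix}

In all constructions, ``reward'' means the normalized reward $\bar r$. Where only one action is described at a state, the other actions duplicate it.

\section{The reduction (Lemmas~\ref{lem:dual} and~\ref{lem:reduction})}
\label{app:reduction}

\textbf{Lemma~\ref{lem:dual}.} (i)~Let $e=e_\tau[X]$. For admissible $L$,
\[
\E[L(X-e)]\le c\omega\,\E(X-e)_+-c\,\E(e-X)_+=0,
\]
with equality when $L$ is proportional to $1+(\omega-1)\ind\{X>e\}$. (ii)~Bound $v$ by its chord over $[c,c\omega]$ and take expectations. \hfill$\square$

\medskip\noindent\textbf{Comparison.} Since $\Hop$ is monotone, and $\Hop^kw\to u$ whenever $w-f$ is bounded,
\begin{align}
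w\ge f\ \text{ and }\ \Hop w\le w&\quad\Longrightarrow\quad u\le w,\label{eq:super}\\
w-f\text{ bounded and }\ \Hop w\ge w&\quad\Longrightarrow\quad u\ge w.\label{eq:sub}
\end{align}
No boundedness is needed in \eqref{eq:super}, because $\Hop^kf\le w$ for all $k$. Taking $w=f$ in \eqref{eq:sub} gives $u\ge f$.

\medskip\noindent\textbf{Lemma~\ref{lem:reduction}, upper bound.} Write $x=\hQtd$ and $y=\hQfix$. Let $w_0(m)=m$ and $w_{k+1}=\Hop w_k$. Each $w_k$ is convex, and $w_k\to u$. We show by induction that $my-x\le w_k(m)$ at all pairs and for all $m>0$. For $k=0$ this follows from $x,y\in[0,1]$.

Fix a pair $(s,a)$. Let $Y$ be the maximum inside \eqref{eq:norm}, and let $X$ be its counterpart at level $\frac12$. Choose an admissible $L$ with $y(s,a)=\E[LY]$. On every segment, the induction hypothesis at the argument $mL$ gives
\begin{align*}
mLY-X&\le\max_{a'}\big\{(1-\lambda)(mL-1)U(a')+\lambda\big(mL\,y(s_n,a')-x(s_n,a')\big)\big\}\\
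&\le(1-\lambda)f(mL)+\lambda w_k(mL).
\end{align*}
Taking expectations and applying Lemma~\ref{lem:dual}(ii) yields $my(s,a)-x(s,a)\le w_{k+1}(m)$.

\medskip\noindent\textbf{Lemma~\ref{lem:reduction}, attainment.} Let $\F$ be the set of pairs $(\hQopt,\hQfix)$ that occur at states of finite single-action MDPs. Constant rewards give $(t,t)\in\F$ for all $t\in[0,1]$.

Let $I$ be a random index with finitely many values, and let $(x_i,y_i)\in\F$ and $U_i\in[0,1]$. We claim that
\begin{equation}
\label{eq:glue}
\Big(\E\big[(1-\lambda)U_I+\lambda x_I\big],\ e_\tau\big[(1-\lambda)U_I+\lambda y_I\big]\Big)\in\F .
\end{equation}
Take disjoint MDPs that realize $(x_i,y_i)$ at states $o_i$. For each $i$, add a deterministic path of $n$ states with reward $U_i$, and give its last state the transition law of $o_i$. Add a root that enters path $i$ with probability $\Prob(I=i)$. The right side of \eqref{eq:norm} depends on a state only through its transition law, so the last state of path $i$ has values $(x_i,y_i)$. Equation \eqref{eq:norm} at the root, at levels $\frac12$ and $\tau$, now gives \eqref{eq:glue}.

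Let $w(m)=\sup_{(x,y)\in\F}(my-x)$. Then $f(m)\le w(m)\le m$. Fix $m$ and $c$, and apply \eqref{eq:glue} with $I=L_c$. For each value $\ell$ of $L_c$, take $U_\ell=\ind\{m\ell>1\}$ and a point of $\F$ with $m\ell y_\ell-x_\ell$ arbitrarily close to $w(m\ell)$. Lemma~\ref{lem:dual}(i), with $L=L_c$, gives
\[
w(m)\ge\E\big[(1-\lambda)f(mL_c)+\lambda w(mL_c)\big].
\]
Hence $\Hop w\le w$, and $u\le w$ by \eqref{eq:super}. The reverse inequality is the upper bound proved above. \hfill$\square$

\section{The two-sided solution (Lemma~\ref{lem:solution})}
\label{app:solution}

\textbf{Moments of $L_c$.} We first derive the standard properties of $K$ that we need. Since $\Prob(L_c=c\omega)=\frac{1-c}{c(\omega-1)}$,
\begin{equation}
\label{eq:moment}
\E L_c^t=c^{t-1}\big(h_t-(h_t-1)c\big).
\end{equation}
For $t>1$ this equals $1$ at both ends of $[1/\omega,1]$ and exceeds $1$ inside. Its only critical point is $c=\frac{(t-1)h_t}{t(h_t-1)}$, which gives \eqref{eq:K}.

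Under the measure $L_c\,d\Prob$, the variable $1/L_c$ has mean one and values in $\{c',c'\omega\}$, where $c'=1/(c\omega)$. Therefore $\E L_c^{1-t}=\E L_{c'}^t$, and
\begin{equation}
\label{eq:sym}
K(1-t)=K(t).
\end{equation}

For $t\ge1$ we also have
\begin{equation}
\label{eq:Kbounds}
\frac{\cosh((2t-1)b)}{\cosh b}\le K(t)\le\exp\big(2b^2t(t-1)\big).
\end{equation}
The left side is $\E L_c^t$ for $c=e^{-2b}$. For the right side, which is the bound of \citet{cesar2021}, let $\psi(t)=\log\E L_c^t$. Then $\psi''(t)$ is the variance of a variable with range $4b$, so $\psi''\le4b^2$. The function $2b^2t(t-1)-\psi(t)$ is thus convex. It vanishes at $0$ and $1$, so it is nonnegative for $t\ge1$.

The function $K$ is convex, $K(1)=1$, and by \eqref{eq:Kbounds} it exceeds $1$ on $(1,\infty)$ and is unbounded. Hence $p$ exists and is unique.

\medskip\noindent\textbf{A ratio estimate.} For $m=e^{2t}\ne1$, let
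\[
\rho(m)\triangleq\frac{m^p-m^{1-p}}{m-1}=\frac{\sinh qt}{\sinh t}
=\frac{\tanh(qt/2)}{\tanh(t/2)}\Big(\frac{\cosh(qt/2)}{\cosh(t/2)}\Big)^2 .
\]
Since $q>1$, convexity of $\sinh$ on $[0,\infty)$ gives $\rho\ge q$. In the last expression, the ratio of hyperbolic tangents is at most $q$, and the ratio of hyperbolic cosines increases with $|t|$. For $|t|\le2b$ the latter is at most $K(p)=1/\lambda$, by \eqref{eq:Kbounds}. Thus
\begin{equation}
\label{eq:rho}
\rho\ge q\ \text{ everywhere},\qquad \rho\le q/\lambda^2\ \text{ on }[1/\omega,\omega].
\end{equation}

\medskip\noindent\textbf{Supersolution and subsolution.} For $A>0$, put $v=f+A\phi$ and $w=f+A\phi/\lambda$, so that $(\Hop w)(m)=\sup_c\E v(mL_c)$. Define
\[
v^-(m)=Am^p,\qquad v^+(m)=m-1+Am^{1-p}.
\]
Then $v=v^-$ on $(0,1]$ and $v=v^+$ on $[1,\infty)$, and
\[
v^-(m)-v^+(m)=(m-1)\big(A\rho(m)-1\big).
\]
By \eqref{eq:sym}, $K(p)=K(1-p)=1/\lambda$, and so
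\begin{equation}
\label{eq:branches}
\sup_c\E v^-(mL_c)=w(m)\quad(m\le1),\qquad
\sup_c\E v^+(mL_c)=w(m)\quad(m\ge1).
\end{equation}

First take $A=1/q$. By \eqref{eq:rho}, $v=\min\{v^-,v^+\}$ everywhere. Then \eqref{eq:branches} gives $\Hop w\le w$, and \eqref{eq:super} gives the upper bound.

Next take $A=\lambda^2/q$. By \eqref{eq:rho}, $v\ge v^-$ on $(0,\omega]$ and $v\ge v^+$ on $[1/\omega,\infty)$. As $L_c\in[1/\omega,\omega]$, the point $mL_c$ lies in the first interval when $m\le1$ and in the second when $m\ge1$. Then \eqref{eq:branches} gives $\Hop w\ge w$, and \eqref{eq:sub} gives the lower bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{(a)} Lemma~\ref{lem:reduction} at $m=1$ gives $\Qfix\le\Qtd+CD$. Combine this with \eqref{eq:drift} and with $\hQfix,\hQopt\in[0,1]$.

\medskip\noindent\textbf{(b)} The upper bound follows from (a), since $\underline\mu\ge0$ and since $\overline\mu=0$ when $n=1$. By Lemma~\ref{lem:reduction}, the value $CD$ is approached by instances without drift.

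For $n\ge2$, let $t=\min\{1,\mu/(C(1-\lambda))\}$. Take a deterministic cycle $0\to1\to\dots\to n-1\to0$ with reward $0$, which the behavior policy always follows. At state $1$ add an exit action with reward $t$, leading to an absorbing state with reward $t$. The only nonzero gap is that of staying on the cycle at state $1$, and it equals $2Q_{\max}t(1-\lambda)$. Any segment incurs it at most once during times $1,\dots,n-1$, so $\overline\mu\le Ct(1-\lambda)\le\mu$. At state $0$ we have $\hQopt=t$, while \eqref{eq:norm} reads $\hQfix=\lambda\hQfix$. The error there is $Ct$.

\medskip\noindent\textbf{(c)} We prove the three inequalities in turn.

\emph{$D\ge D_0$.} Let $L=L_c$ with $c=e^{-2b}$. It equals $e^{\pm2b}$ with probability $(1\mp\eta)/2$, and $\E f(L)=\eta$. By \eqref{eq:H} and Jensen's inequality, the function $g=u-f\ge0$ satisfies
\[
g(m)\ge\E f(mL)-f(m)+\lambda\E g(mL)\ge\eta\ind\{m=1\}+\lambda\E g(mL).
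\]
Let $M_j$ be a product of $j$ independent copies of $L$. Iterating from $m=1$,
\[
D\ge\eta\sum_{j\ge0}\lambda^j\,\Prob(M_j=1)
=\eta\sum_{i\ge0}\binom{2i}{i}\Big(\frac{\lambda^2(1-\eta^2)}{4}\Big)^i=D_0 .
\]

\emph{$D\le D_0/\lambda$.} Lemma~\ref{lem:solution} gives $D\le1/(\lambda q)$. By \eqref{eq:Kbounds}, $\log(1/\lambda)\le b^2(q^2-1)/2$. Therefore
\[
q^2\ge1+\frac{2\log(1/\lambda)}{b^2}\ge1+\frac{1-\lambda^2}{\sinh^2b}=D_0^{-2}.
\]

\emph{$D\le\sqrt{1+\lambda}\,D_0$.} Put $\chi=\cosh b$. Equation \eqref{eq:moment} and the AM--GM inequality give
\[
\E\sqrt{L_c}\ge2\sqrt{h_{1/2}(1-h_{1/2})}=1/\chi .
\]
Let $t=(1-\lambda)/(\chi-\lambda)\in(0,1)$, and choose $\alpha\in(0,1)$ with $t=2\alpha/(1+\alpha^2)$. The identity $(\sqrt m-\alpha)^2-(1-\alpha^2)(m-1)=(\alpha\sqrt m-1)^2$ shows that
\[
f(m)\le\frac{m-2\alpha\sqrt m+\alpha^2}{1-\alpha^2}\le w(m)\triangleq\frac{m-2\alpha t\sqrt m+\alpha^2}{1-\alpha^2}.
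\]
Since $1-\lambda+\lambda t=t\chi$, we have
\[
(1-\lambda)f(m)+\lambda w(m)\le\frac{m-2\alpha t\chi\sqrt m+\alpha^2}{1-\alpha^2}.
\]
Replacing $m$ by $mL_c$ and taking expectations gives $\Hop w\le w$. By \eqref{eq:super}, $D\le w(1)=\sqrt{1-t^2}$. Finally, $D_0^2=(\chi^2-1)/(\chi^2-\lambda^2)$, so
\[
\frac{1-t^2}{D_0^2}=1+\frac{2\lambda(1-\lambda)}{(\chi+1)(\chi-\lambda)}\le1+\lambda. \tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:profile}}

Fix $x\in(0,1)$ and let $J(m)=(f(m)+x)/m-x$. Then $J\ge0$, because $f(m)\ge(m-1)x$. We first check that
\begin{equation}
\label{eq:legendre}
\inf_{m>0}\Big\{J(m)+\frac{\phi(m)}{qm}\Big\}=\Psi(x)-x .
\end{equation}
With $z=1/m$, the expression in braces is $(1-z)_++\phi(z)/q+zx-x$. This is convex and continuously differentiable in $z$, with derivative $x-x_0$ at $z=1$. For $x\le x_0$ the minimizer is $z=(x_0/x)^{1/p}$. For $x\ge x_0$ it is $z=((1-x)/(1-x_0))^{1/(p-1)}$. Substituting, and using $1-x_0=p/q$, gives \eqref{eq:legendre}.

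\medskip\noindent\textbf{Upper bound.} Lemma~\ref{lem:reduction} and $\hQtd\le\hQopt$ give $m\Phi(x)-x\le u(m)$. By Lemma~\ref{lem:solution} and $J\ge0$,
\[
\Phi(x)-x\le J(m)+\frac{u(m)-f(m)}{m}\le\frac1\lambda\Big(J(m)+\frac{\phi(m)}{qm}\Big).
\]
Now take the infimum over $m$.

\medskip\noindent\textbf{Lower bound.} For $x'\in[0,1]$, let $F(x')$ be the supremum of $y$ over the points $(x',y)$ of the convex hull of $\F$. The function $F$ is concave and $F\le1=F(1)$, so it has a supergradient $z\ge0$ at $x$.

Suppose $z>0$, and put $m=1/z$. Then $mF(x)-x=\sup_{(x',y)\in\F}(my-x')=u(m)$ by Lemma~\ref{lem:reduction}. Lemma~\ref{lem:solution} and \eqref{eq:legendre} give
\[
F(x)-x=J(m)+\frac{u(m)-f(m)}{m}\ge\lambda\big(\Psi(x)-x\big).
\]
If $z=0$, then $F(x)=1\ge\Psi(x)$, and the same lower bound holds.

Choose a finite mixture $(x_I,y_I)$ of points of $\F$ with $\E x_I=x$ and with $\E y_I$ arbitrarily close to $F(x)$. Apply \eqref{eq:glue} with all $U_i=x$. Since $e_\tau\ge\E$, this produces $(x,y)\in\F$ with $y-x\ge\lambda(\E y_I-x)$. Hence $\Phi(x)-x\ge\lambda^2(\Psi(x)-x)$. \hfill$\square$

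\section{Proof of Theorem~\ref{thm:states}}

\textbf{(a)} We use the following formula \citep[Chapter~6, \S3]{freidlin1998}. Consider a Markov chain with transition matrix $T$ on $\mathcal S\cup\{\top,\bot\}$ that is absorbed in $\{\top,\bot\}$ almost surely. A \emph{forest} is a map $\sigma:\mathcal S\to\mathcal S\cup\{\top,\bot\}$ without cycles or fixed points, and its weight is $\prod_{i\in\mathcal S}T(i,\sigma(i))$. The probability of absorption at $\top$ from $s$ is $A/(A+B)$, where $A$ and $B$ are the total weights of the forests that lead from $s$ to $\top$ and to $\bot$, respectively.

Choose a greedy policy $\pi$ with $\pi(s)=a$. For the segment started at $(i,\pi(i))$, write $U=U(\pi(s_n))$ and set
\[
T(i,j)=\lambda\Prob(s_n=j),\qquad T(i,\top)=(1-\lambda)\E U,\qquad T(i,\bot)=(1-\lambda)\E[1-U].
\]
Define $\widetilde T$ in the same way, after reweighting the segment by an admissible variable that attains the expectile in \eqref{eq:norm}. Let $c_i$ be the constant of that variable.

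By \eqref{eq:norm}, the probabilities of absorption at $\top$ under $\widetilde T$ are $\hQfix(i,\pi(i))$. The vector $\hQtd(i,\pi(i))$ is a supersolution of the corresponding linear system for $T$. Thus $A/(A+B)\le\hQtd(s,a)\le x$.

Every row satisfies $c_iT(i,\cdot)\le\widetilde T(i,\cdot)\le c_i\omega T(i,\cdot)$, and a forest uses exactly one entry of each row. Hence $\widetilde A\le\omega^NA\prod_ic_i$ and $\widetilde B\ge B\prod_ic_i$, so
\[
\hQfix(s,a)\le\frac{\omega^NA}{\omega^NA+B}\le\frac{\omega^Nx}{\omega^Nx+1-x}.
\]
The right side minus $x$ is largest at $x=1/(1+\omega^{N/2})$, where it equals $\tanh(Nb)$.

\medskip\noindent\textbf{(b)} Let $\nu$ be a positive probability vector on $\{1,\dots,N\}$, and let $G$ be an irreducible birth--death generator with stationary law $\nu$. For small $\varepsilon>0$, take the single-action MDP with $P=I+\varepsilon G$ and reward $\bar r(i)=\ind\{i=N\}$.

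For the segment started at $i$, let $L$ be proportional to $\omega$ on the event $\{s_n\ge\min(i+1,N)\}$ and to $1$ elsewhere. The reweighted $n$-step kernel is irreducible and equals $\widetilde P=I+n\varepsilon\widetilde G+O(\varepsilon^2)$. Here $\widetilde G$ is obtained from $G$ by multiplying every upward rate by $\omega$ and dividing the downward rate at $N$ by $\omega$. By detailed balance, its stationary law $\tilde\nu$ has
\[
\tilde\nu_N=\frac{\omega^N\nu_N}{\omega^N\nu_N+\sum_{i<N}\omega^{i-1}\nu_i}.
\]
A segment stays at its initial state with probability $1-O(\varepsilon)$. So \eqref{eq:norm} and Lemma~\ref{lem:dual}(i) give
\[
\hQfix\ge(1-\lambda)(I-\lambda\widetilde P)^{-1}\bar r-O(\varepsilon),
\]
with a constant independent of $\gamma$. As $\gamma\to1$, the first term on the right tends to the stationary mass of state $N$ under $\widetilde P$, and $\hQopt\to\nu_N$. As $\varepsilon\to0$, that stationary mass tends to $\tilde\nu_N$, because $\widetilde G$ is irreducible. Therefore $\liminf_{\gamma\to1}D_N\ge\tilde\nu_N-\nu_N$. Fix $\nu_N=1/(1+\omega^{N/2})$ and let the remaining mass concentrate on state $1$. The difference then tends to $\tanh(Nb)$.

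\medskip\noindent\textbf{(c)} The upper bound follows from $\tanh(Nb)\le\min\{1,N\eta\}$, from $D_N\le D\le\eta/\sqrt{1-\lambda}$, and from $\eta\le\theta$.

For the lower bound, let $k=\min\{\lfloor(N-1)/2\rfloor,\lfloor(1-\lambda)^{-1/2}\rfloor\}$. Then $k\ge1$, $(1-\lambda)k^2\le1$ and $\theta k\ge\xi/4$. Take states $-k,\dots,k$ with reward $\bar r(i)=(i+k)/(2k)$, and make both endpoints absorbing. At the other states, the action \emph{hold} stays in place and the action \emph{step} moves by $\pm1$ with equal probabilities. The behavior policy holds. The reward is a martingale under every policy, so $\hQopt(i,a)=\bar r(i)$ for both actions.

Reweighting a step to go up with probability $\tau$ is admissible. Let $X_j$ be the reweighted walk started at $0$, and let $H$ be its absorption time. By \eqref{eq:norm}, the function $g(i)=\hQfix(i,\text{step})-\bar r(i)$ vanishes at $\pm k$ and satisfies
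\[
g(i)\ge\frac{\theta}{2k}+\lambda\big(\tau g(i+1)+(1-\tau)g(i-1)\big)\qquad(|i|<k).
\]
Thus $g(0)\ge\frac{\theta}{2k}\Sigma$, where $\Sigma=\sum_{j\ge0}\lambda^j\Prob(H>j)$.

Put $\zeta_j=k^2-\E X_j^2$. Then $\zeta_j\le k^2\Prob(H>j)$ and $\zeta_j-\zeta_{j+1}\le(1+2\theta k)\Prob(H>j)$. Telescoping gives
\[
k^2=\sum_{j\ge0}\lambda^j\big[(1-\lambda)\zeta_j+\lambda(\zeta_j-\zeta_{j+1})\big]\le(2+2\theta k)\,\Sigma .
\]
Hence $g(0)\ge\frac{\theta k}{4(1+\theta k)}\ge\xi/20$. The error of a greedy action at state $0$ is at least $g(0)$. \hfill$\square$

\section{Proof of Corollaries~\ref{cor:safe} and~\ref{cor:policy}}
\label{app:cor}

\textbf{Corollary~\ref{cor:safe}.} The first claim follows from Theorem~\ref{thm:main}(a). For the second, let $t=d(1-\lambda)/(1-\gamma^{n-1})$, which is at most $2d$. Since $(1-t)D>d$, Lemma~\ref{lem:reduction} provides $(x,y)\in\F$ with $(1-t)(y-x)>d$.

In an MDP that realizes this pair, replace the single action by two actions $a\in\{0,1\}$ with the same transitions and with reward $(1-t)\bar r(s)+ta$. Let the behavior policy choose $a=0$. Then $\mu_n\equiv Ct(1-\gamma^{n-1})=\mu$. At the chosen state $\hQopt=(1-t)x+t$, and substitution in \eqref{eq:norm} gives $\hQfix=(1-t)y+t-d>\hQopt$. \hfill$\square$

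\medskip\noindent\textbf{Corollary~\ref{cor:policy}, $n=1$.} Let $\pi$ be greedy. The function $s\mapsto Q^1_\tau(s,\pi(s))$ is the ENQ fixed point of the single-action MDP induced by $\pi$. By \eqref{eq:drift} and Theorem~\ref{thm:main}(a), $V^*(s)\le Q^1_\tau(s,\pi(s))\le V^\pi(s)+CD$.

Conversely, take $(x,y)\in\F$, realized at a state $o$, and $t\in(x,y)$. Add a state with two actions of equal reward. The first has the transition law of $o$, and the second leads to an absorbing state with reward $t$. The greedy policy takes the first and loses $C(t-x)$, which can be arbitrarily close to $CD$.

\medskip\noindent\textbf{Corollary~\ref{cor:policy}, $n\ge2$.} In an expert instance $Q^*\le\Qfix\le Q^*+CD$, so every greedy action has $\Delta^*\le CD$. Summing the discounted gaps gives $V^*-V^\pi\le CD/(1-\gamma)=2Q_{\max}\Gamma$. The bound $2Q_{\max}$ always holds.

For the lower bound, take a point of $\F$ whose coordinates differ by some $\delta>0$ close to $D$. Put $\Gamma'=\gamma\delta/(1-\gamma)$ and $t=1/(1+\lambda\Gamma')$. Replacing the rewards $\bar r$ by $1-t+t\bar r$ gives $(x,y)\in\F$, realized at a state $o$, with $x\ge1-t$ and $y-x=t\delta$.

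Add a path $z_0\to z_1\to\dots\to z_n$ with $z_n$ absorbing and all rewards equal to $x$. The behavior policy follows this path. Fix $g\in(0,1-t)$ and add two actions:
\begin{itemize}
\item \emph{gamble} at $z_{n-1}$, with reward $x$ and the transition law of $o$;
\item \emph{wait} at $z_0$, with reward $x-g$, which returns to $z_0$.
\end{itemize}
The gamble has the same true value as the path, and waiting is worse, so this is an expert instance.

The segment that follows the path from $z_0$ bootstraps at $z_n$, where there is no overestimation. The segment that starts by waiting bootstraps at $z_{n-1}$, where the gamble is overvalued by $Ct\delta$. The $\Qfix$-value of waiting therefore exceeds that of following the path by
\[
\lambda Ct\delta-2R_{\max}g=2R_{\max}(1-t-g)>0 .
\]
The greedy policy waits forever and loses $2Q_{\max}g$. Now let $g\to1-t=\lambda\Gamma'/(1+\lambda\Gamma')$ and $\delta\to D$. \hfill$\square$

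\section{Scope of the analysis}

As in \citet{ghanem2026}, the operator is defined at all state--action pairs and uses an exact greedy bootstrap. The lower bounds for $CD$, Theorem~\ref{thm:profile} and Theorem~\ref{thm:states}(b) use single-action MDPs, so unsupported actions play no part in them. The other examples use deterministic behavior policies. In a finite instance the fixed point and the drift are continuous in $\pi_\beta$, so mixing in a little uniform exploration changes their errors and drifts by arbitrarily small amounts.

\end{document}
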